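# ON THE RANGE OF NONSMOOTH OPERATORS AND THE LIPSCHITZ CLASSIFICATION OF COLLARED DOMAINS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which right-hand sides a Lipschitz equation with a Lipschitz inverse can be solvable when neither a derivative nor a point-based approximation is given. We settle the question for closed domains with a uniform Lipschitz collar, bounded or not, in a separable infinite-dimensional Hilbert space. Every Lipschitz homotopy equivalence between two such domains is Lipschitz homotopic to a bi-Lipschitz homeomorphism. Lipschitz homotopy type is therefore the only restriction on a collared range. It also follows that every quasi-isometry of the space onto a coarsely dense subset lies within bounded distance of a bi-Lipschitz bijection.

*Keywords:* nonsmooth equation, Banach lemma, point-based approximation, expanding operator, bi-Lipschitz homeomorphism, Hilbert manifold.

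## 1. Introduction

Let $H$ be a real, separable, infinite-dimensional Hilbert space, and let $F$ be a Lipschitz operator from a closed set $D\subseteq H$ into $H$. Our subject is the solvability of
$$F(x)=y. \tag{1.1}$$
Following Robinson [17], [18], put
$$\delta(F,D)=\inf\left\{\frac{|F(u)-F(v)|}{|u-v|}:\ u,v\in D,\ u\ne v\right\}. \tag{1.2}$$
If $\delta(F,D)>0$, a solution of (1.1) is unique and depends Lipschitz continuously on $y$. Existence is a separate matter.

In Robinson's analysis of Newton's method, and in Argyros's analysis of the Secant method [2], existence comes from a model of $F$ whose range contains a ball. A Banach lemma passes this property from one model to the next, because neighbouring point-based approximations differ by an operator of small Lipschitz modulus. The search in [2] for more flexible approximations leads to two questions. If we know only that $F$ is Lipschitz and $\delta(F,D)>0$, what can $F(D)$ be? And which operators can be deformed into a Lipschitz bijection with $\delta>0$?

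For $D=H$ the first question goes back to Nirenberg [16], who asked whether a continuous expanding operator is onto when its range has an interior point. The answer is yes for differentiable operators [7]. Counterexamples were found in $L^1(\mathbb N)$ by Morel and Steinlein [15], and in Hilbert space by Ives and Preiss [11].

For Lipschitz operators, attention has centred on the problem of whether the ball and the sphere are bi-Lipschitz homeomorphic [3]. Ives [10] showed that in $H$ this is equivalent to the same problem for the space and a half-space. The preprint [5] solves the ball–sphere problem in $c_0$ and in $\ell_p$, $p\neq2$, and reports a construction proposed by Hamad for Hilbert space. These results concern particular pairs of sets. In the topological and smooth categories there is a general theorem: Hilbert manifolds are classified by homotopy type [6], [8], [9]. Its proofs use infinite processes that do not preserve Lipschitz bounds.

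We prove a Lipschitz version of this classification, which to our knowledge is new. **Every Lipschitz homotopy equivalence between two collared domains of $H$ is Lipschitz homotopic to a bi-Lipschitz homeomorphism** (Theorem 2). A collared domain is a closed set whose boundary has a bi-Lipschitz product neighbourhood of uniform width (Definition 2). The theorem answers both questions for this class, and its constants depend only on the Lipschitz moduli of the data.

The ball–sphere equivalence is not claimed as new. We need a form of it that preserves a distance function, and we prove that form directly in Section 2. Several ideas are borrowed: Ehresmann's lifting argument, the coordinate switching and variable products of Anderson and Schori [1], Klee's shears [12], and Mazur's nested tubes and infinite cancellation [13], [14]. The work lies in carrying them out with bounded constants. Section 3 contains the classification, and Section 4 gives applications.

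## 2. Preliminary results

Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. Products of metric spaces carry the sum metric, and products of Hilbert spaces carry the Hilbert norm. We write $A\Subset A'$ if $A'$ contains the $r$-neighbourhood of $A$ for some $r>0$. All infinite-dimensional Hilbert spaces below are separable, hence isometric to $H$. Fix such a space $E$, put $\hat E=\mathbb Re\oplus E$ with $|e|=1$, and let $S$ be the unit sphere of $\hat E$.

**Definition 1.** An *isomorphism* of metric spaces is a Lipschitz bijection with Lipschitz inverse; we then write $M\cong N$. Two operators $f_0,f_1:M\to N$ are *Lipschitz homotopic*, written $f_0\simeq f_1$, if they are the ends of a Lipschitz operator $M\times[0,1]\to N$. A Lipschitz operator $f:M\to N$ is a *Lipschitz homotopy equivalence* if $gf\simeq I$ and $fg\simeq I$ for some Lipschitz $g:N\to M$.

Lipschitz homotopic operators are at bounded distance from each other.

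**Definition 2.** Let $\psi:H\to\mathbb R$ be Lipschitz and let $M=\{\psi=0\}$. Suppose there is an isomorphism
$$c:M\times(-1,1)\to\{|\psi|<1\},\qquad c(x,0)=x,\quad \psi(c(x,t))=t .$$
Then $M$, if nonempty, is a *collared hypersurface*, and $D=\{\psi\ge0\}$, if nonempty, is a *collared domain*. The choice $\psi\equiv1$ gives $D=H$.

We use two published theorems.

* **Kirszbraun's theorem** (see [3]). A Lipschitz operator from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same modulus.
* **The Benyamini–Sternfeld theorem** [4]. There is a Lipschitz retraction $\varpi$ of the closed unit ball of $\hat E$ onto $S$. In particular $S$ is Lipschitz contractible.

The next lemma is a special case of the Banach lemma of [17] and [2].

**Lemma 1.** *Let $L$ be a linear isometry of one Hilbert space onto another. Let $G$ have Lipschitz modulus $\ell<d$ on $\overline U(0,r)$, where $0<r\le\infty$. Then $\delta(dL+G,\overline U(0,r))\ge d-\ell$, and the range of $dL+G$ contains $\overline U(G(0),(d-\ell)r)$.*

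*Proof.* The first claim is the triangle inequality. For $y$ in the stated ball, $w\mapsto d^{-1}L^{-1}(y-G(w))$ is a contraction of $\overline U(0,r)$ into itself. □

**Remark 1.** Call an operator *locally Lipschitz* if, for some $r,\ell>0$, it has modulus $\ell$ on all pairs at distance less than $r$. Thus "locally" always includes uniform constants. A locally Lipschitz operator at bounded distance from a Lipschitz operator is Lipschitz.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put $\langle y\rangle=(1+|y|^2)^{1/2}$ and
$$W=E\times E,\qquad X=L^2((0,1);W)\times\mathbb R .$$
For $z=(x,\theta)\in X$ and $j\in\mathbb Z$ define
$$T_x(\tau)=\int_0^\tau\langle x(\sigma)\rangle^2d\sigma,\qquad 
\Gamma_j(z)=\int_0^1\chi(\theta-j-T_x(\tau))\,\langle x(\tau)\rangle x(\tau)\,d\tau . \tag{2.1}$$
Each $\Gamma_j$ is bounded on the slabs where $\theta$ is bounded. Nevertheless it can be translated in every direction.

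**Lemma 2.** *The following hold.*

(a) *$|\Gamma_j|\le(\theta-j)^+$ and $|\Gamma_j-\Gamma_{j+1}|\le1$. On $\{\theta\le j+m\}$, the operator $\Gamma_j$ has a Lipschitz modulus depending only on $m$.*

(b) *There are $r\in(0,\frac18]$ and operators $\varphi_w:X\to X$, for $w\in W$ with $|w|\le r$, such that $\varphi_w(z)$ is Lipschitz in $(w,z)$, $\varphi_0=I$ and $\varphi_{-w}=\varphi_w^{-1}$. The function $w\mapsto\theta(\varphi_wz)$ has modulus $2$, and*
$$\Gamma_j(\varphi_wz)=\Gamma_j(z)+w\quad\text{whenever }\theta(z)\ge j+3. \tag{2.2}$$

*Proof.* We begin with an estimate. Let $k$ be a Lipschitz function on $[0,\infty)$ that vanishes on $[m,\infty)$, and let $h$ be a Lipschitz operator from $W$ into a normed space. We claim that
$$x\mapsto k(T_x)h(x)\ \text{ is bounded and Lipschitz from }L^2\text{ to }L^2. \tag{2.3}$$
Boundedness follows from $|h(y)|\le C\langle y\rangle$ and the substitution $dT=\langle x\rangle^2d\tau$. Next, $T_x(\tau)^{1/2}$ has modulus $1$ in $x$, and $t\mapsto k(t^2)$ is Lipschitz. At a point $\tau$ where $T_x\le T_{x'}$ we therefore have
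$$|k(T_x)h(x)-k(T_{x'})h(x')|\le C\|x-x'\|\,\langle x(\tau)\rangle\mathbf 1_{\{T_x\le m\}}+C|x(\tau)-x'(\tau)|.$$
The symmetric bound holds at the other points. Squaring and integrating gives (2.3).

The two bounds in (a) follow from $|\langle x\rangle x|\le\langle x\rangle^2$ and the same substitution. So does $|\partial_\theta\Gamma_j|\le1$. For $\theta\le j+m$, the integrand in (2.1) is the product of $\chi(\theta-j-T_x)\langle x\rangle$ and $k(T_x)x$, where $k$ is a cutoff equal to $1$ on $[0,m]$. Hence (2.3) and the Cauchy–Schwarz inequality prove (a).

For (b), put $g(y)=\langle y\rangle y$, $u=y/\langle y\rangle$, and
$$h(y)=\langle y\rangle(I+uu^*)^{-1},\qquad k(T)=2(1-T)^+ .$$
The operators $g'(y)=\langle y\rangle(I+uu^*)$ and $h(y)$ are Lipschitz in $y$, and $g'(y)h(y)=\langle y\rangle^2I$. Since $T_x(1)\ge1$, we have $\int_0^1k(T_x)\langle x\rangle^2=1$. Define the vector field
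$$Z(z)w=\Big(\xi,\ 2\int_0^1x\cdot\xi\Big),\qquad \xi=k(T_x)h(x)w .$$
By (2.3), $Z:X\to L(W,X)$ is bounded and Lipschitz; in its last component we may first multiply $x$ by a cutoff in $T_x$. That component has absolute value at most $|w|$, because
$$2|y\cdot h(y)w|=\frac{2\langle y\rangle^2|u\cdot w|}{1+|u|^2}\le\langle y\rangle^2|w|.$$
Let $\varphi_w$ be the time-one map of $\dot z=Z(z)w$. Gronwall's inequality shows that it is Lipschitz in $(w,z)$ for $|w|\le1$. It also shows that $w\mapsto\theta(\varphi_wz)$ has modulus at most $1+Cr$ on $|w|\le r$. Choose $r\le\frac18$ with $Cr\le1$.

The operator $\Gamma_j$ is $C^1$, since $x\mapsto T_x\in C[0,1]$ and $x\mapsto g(x)\in L^1$ are $C^1$. Its derivative along $Z(z)w$ is
$$\int_0^1\chi'(\theta-j-T_x)\Big(2\int_\tau^1x\cdot\xi\Big)g(x)\,d\tau+\int_0^1\chi(\theta-j-T_x)\,g'(x)\xi\,d\tau .$$
Let $\theta\ge j+2$. Where $\chi'\neq0$ we have $T_x(\tau)>1$, so $\xi=0$ on $(\tau,1)$, and the first integral vanishes. Where $\xi\ne0$ we have $\chi=1$, so the second integral equals $w$. Integration along the trajectory gives (2.2). □

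The next lemma rolls a frame along the sphere while remembering only finitely many past steps. Constants in $O(\cdot)$ are absolute.

**Lemma 3.** *Let $0<\varepsilon<1$ and $n=\lceil\varepsilon^{-2}\rceil$. To each sequence $(d_j)_{j\in\mathbb Z}$ in the closed unit ball of $E$ one can assign orthogonal operators $A_j$ on $\hat E$ with*
$$\|A_{j+1}-A_j\|=O(\varepsilon),\qquad |A_{j+1}e-A_j(e+\varepsilon d_j)|=O(\varepsilon^2). \tag{2.4}$$
*Each $A_j$ is a Lipschitz function of $d_{j-2n},\dots,d_{j-1}$, with a modulus depending only on $\varepsilon$.*

*Proof.* For $b,b'\in S$ with $|b-b'|\le1$, put $\nu=(b+b')/|b+b'|$. The rotation $(I-2\nu\nu^*)(I-2bb^*)$ takes $b$ to $b'$, is Lipschitz in $(b,b')$, and equals $I$ if $b=b'$.

For $|a|\le1$, multiply these rotations along the chain $\varpi((1-i/m)e+(i/m)a)$, $0\le i\le m$, where $m$ is a large fixed integer. This gives orthogonal operators $V(a)$, Lipschitz in $a$, with $V(e)=I$ and $V(a)e=a$ for $a\in S$.

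For $k\in\mathbb Z$ define
$$b_{k,0}=e,\qquad b_{k,i+1}=\frac{V(b_{k,i})(e+\varepsilon d_{kn+i})}{|e+\varepsilon d_{kn+i}|}\quad(0\le i<n),$$
$$A_{kn+i}=V\big((1-\tfrac in)b_{k-1,n}+\tfrac ine\big)\,V(b_{k,i})\quad(0\le i\le n).$$
The two definitions of $A_{(k+1)n}$ agree. When $i$ increases by one, the first factor changes by $O(1/n)$, and $|b_{k,i+1}-b_{k,i}|\le\varepsilon$. Together with $|e+\varepsilon d_j|=1+O(\varepsilon^2)$, this gives (2.4). The last assertion follows from the formulas. □

**Lemma 4.** *There are a Lipschitz operator $q:X\to S$ and isomorphisms $C_s$ of $X\times S$, $0\le s\le1$, with the following properties. Both $C_s$ and $C_s^{-1}$ are jointly Lipschitz in $s$ and the argument, $C_0=I$, and*
$$C_1(z,a)=(z',a')\quad\Longrightarrow\quad a'=q(z),\quad a=q(z'). \tag{2.5}$$

*Proof.* **Step 1: an operator into the sphere.** Let $P:W\to E$ be linear with $\|P\|\le1$. Apply Lemma 3 to $d_j=P(\Gamma_j-\Gamma_{j+1})(z)$, and put $p_j=A_j(e+\varepsilon P\Gamma_j)$. Define
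$$p=p_j+\chi(\theta-j-4)(p_{j+1}-p_j)\qquad\text{for }j+4\le\theta\le j+5. \tag{2.6}$$
By the choice of $\chi$, this formula remains valid when the interval is enlarged by $\frac14$ at each end. On the enlarged slab,
$$p_{j+1}-p_j=\big[A_{j+1}e-A_j(e+\varepsilon d_j)\big]+\varepsilon(A_{j+1}-A_j)P\Gamma_{j+1}=O(\varepsilon^2). \tag{2.7}$$
Thus $|p|\ge\frac12$ for small $\varepsilon$. By Lemmas 2 and 3, $q_P=p/|p|$ is Lipschitz in $(z,P)$ on each slab, uniformly in $j$. It is therefore Lipschitz everywhere.

Fix $z$ with $j+4\le\theta(z)\le j+5$. By (2.2), $A_j$ and $A_{j+1}$ do not change when $z$ is replaced by $\varphi_wz$. From (2.4), (2.6) and (2.7) we get
$$A_j^{-1}p(\varphi_wz)=e+\varepsilon P(\Gamma_j(z)+w)+\zeta(w),$$
where both the size and the Lipschitz modulus of $\zeta$ are $O(\varepsilon^2)$.

On the cap $\{A_j(te+y)\in S: y\in E,\ t\ge\frac12\}$ use the bi-Lipschitz coordinate $y/t$. In this coordinate, $w\mapsto q_P(\varphi_wz)$ is $\varepsilon Pw$ plus an operator of modulus $O(\varepsilon^2)$.

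**Step 2: local solvability.** Choose a Lipschitz path $R_s$ of orthogonal operators on $W$ from $I$ to the interchange $(w_1,w_2)\mapsto(w_2,w_1)$. Such a path exists: the interchange is $I$ on the diagonal and $-I$ on the antidiagonal, and the latter is an orthogonal sum of planes, each of which can be rotated.

Write $R_s=(P_s^1,P_s^2)$ and $Q_s=(q_{P_s^1},q_{P_s^2}):X\to S\times S$. Then $Q_s(z)$ is Lipschitz in $(s,z)$, and $Q_1$ is $Q_0$ with its components interchanged. Fix $\varepsilon$ small enough for Lemma 1 to apply with $dL=\varepsilon R_s$ and $\ell=\varepsilon/2$. We obtain $\gamma>0$ such that, for all $s$ and $z$,
$$|Q_s(\varphi_wz)-Q_s(\varphi_{w'}z)|\ge\gamma|w-w'|\qquad(|w|,|w'|\le r), \tag{2.8}$$
and every $a\in S\times S$ with $|a-Q_s(z)|\le\gamma$ equals $Q_s(\varphi_wz)$ for exactly one such $w$.

**Step 3: a product decomposition.** For $\pi=(s,a)$ in $\Pi=[0,1]\times S\times S$, put $X_\pi=\{z:Q_s(z)=a\}$. By Step 2 there is $r_0>0$ such that, if $z\in X_\pi$ and $\operatorname{dist}(\pi,\pi')\le r_0$, then $\varphi_wz\in X_{\pi'}$ for exactly one $w$ with $|w|\le r$. By (2.8), this point is a Lipschitz function of $(z,\pi')$. Since $\varphi_{-w}=\varphi_w^{-1}$, the resulting transports $X_\pi\to X_{\pi'}$ and $X_{\pi'}\to X_\pi$ are mutually inverse.

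The space $\Pi$ is Lipschitz contractible. Hence there is a finite sequence of Lipschitz operators $\Pi\to\Pi$, running from $I$ to a constant $\pi_0$, in which consecutive terms are at distance at most $r_0$. Compose the corresponding transports. This gives isomorphisms
$$\Psi_s:X_{\pi_0}\times S\times S\to X,\qquad Q_s\Psi_s(m,a,b)=(a,b),$$
such that $\Psi_s$ and $\Psi_s^{-1}$ are jointly Lipschitz in $s$ and the argument.

Put $K_s=\Psi_0^{-1}\Psi_s$. Then $K_0=I$, and $K_1(m,a,b)$ has the form $(m',b,a)$. Use $\Psi_0$ to write a point of $X\times S$ as $((m,a_1,a_2),a)$. Let $C_s$ apply $K_s$ to $(m,a_1,a)$ and leave $a_2$ unchanged. Then (2.5) holds with $q$ the first component of $Q_0$. □

**Lemma 5.** *There is an isomorphism $\Phi:H\times\hat E\to H\times[0,\infty)$ of the form $\Phi(z,v)=(G(z,v),|v|)$, with $G(z,0)=z$.*

*Proof.* Identify $H$ with $\ell_2(\mathbb Z;X)$. For $t=|v|\in[2^{-n},2^{-n+1}]$, $n\in\mathbb Z$, put
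$$a_n=v/t,\qquad s_n=n+\log_2t,\qquad s_k=1\quad(k>n).$$
Define $z'=G(z,v)$ by $z'_k=z_k$ for $k<n$ and
$$(2^kz'_k,a_{k+1})=C_{s_k}(2^kz_k,a_k)\qquad(k\ge n). \tag{2.9}$$
Since $C_0=I$, the definitions on adjacent shells agree on their common boundary. Also $|z_k'-z_k|\le C2^{-k}$ for $k\ge n$, so that
$$|G(z,v)-z|\le C|v|. \tag{2.10}$$

For two points of the $n$th shell, (2.9) gives
$$|\Delta z_k'|+2^{-k}|\Delta a_{k+1}|\le C\big(|\Delta z_k|+2^{-k}|\Delta a_k|+2^{-k}|\Delta s_k|\big).$$
Here $2^{-n}(|\Delta a_n|+|\Delta s_n|)\le C|\Delta v|$. For $k\ge n+2$, (2.5) gives $a_k=q(2^{k-1}z_{k-1})$, and hence $2^{-k}|\Delta a_k|\le C|\Delta z_{k-1}|$. Summing squares shows that $\Phi$ is Lipschitz on the shell, with a modulus independent of $n$.

Conversely, let $(z',t)$ be given. By (2.5), every preimage satisfies
$$a_k=q(2^kz'_k)\quad(k>n),\qquad (2^kz_k,a_k)=C_{s_k}^{-1}(2^kz_k',a_{k+1})\quad(k\ge n).$$
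These formulas are consistent, again by (2.5). They define exactly one preimage, and the same estimate applies to it.

Finally, consider two points at heights $t\ge\tilde t\ge0$. If $\tilde t>t/2$, they lie in the same shell or in adjacent shells. If $\tilde t\le t/2$, then $t+\tilde t\le3(t-\tilde t)$, and (2.10) gives the Lipschitz bound for both $\Phi$ and $\Phi^{-1}$. □

## 3. Homotopy analysis

We first remove the boundary of a domain and split off a sphere.

**Lemma 6.** *Every collared domain $D$ is isomorphic to $M\times S$ for some collared hypersurface $M$.*

*Proof.* Write $\Phi^{-1}(z,t)=(\xi(z,t),v(z,t))$. Let $\ell$ be a modulus of $\Phi^{-1}$, and put $\varepsilon_0=1/(2\ell)$. Let $\rho:H\to[0,\infty)$ have modulus at most $\varepsilon_0$.

The equation $t=\rho(\xi(z,t))$ has a unique solution $t=\tilde\rho(z)\ge0$. This solution is Lipschitz in $z$ and vanishes exactly where $\rho$ does. Since $t-\rho(\xi(z,t))$ increases with $t$,
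$$\Phi\{|v|=\rho(x)\}=\{t=\tilde\rho(z)\},\qquad \Phi\{|v|\ge\rho(x)\}=\{t\ge\tilde\rho(z)\}. \tag{3.1}$$

Let $\psi$ and $c$ belong to $D$ as in Definition 2, and put
$$\psi_1(x,v)=|v|-\min\{\psi(x),\tfrac12\},\qquad M=\{\psi_1=0\}\subset H\times\hat E .$$

**$M$ is collared.** For $(x,v)\in M$ and $|s|<\frac14$, replace $v$ by $(1+2s)v$. If $x=c(b,t)$ with $t\le\frac12$, replace $x$ by $c(b,t-s(1-2t))$; otherwise keep $x$. The new point $(x',v')$ has $\psi_1=s$.

This is a bijection onto $\{|\psi_1|<\frac14\}$. Its inverse has $s=\psi_1(x',v')$ and $v=v'/(1+2s)$. It has $x=c(b,|v|)$ if $x'=c(b,t')$ with $t'\le\frac12$, and $x=x'$ otherwise. Both directions are Lipschitz over $\{\psi<\frac34\}$ and over $\{\psi>\frac12\}$, hence Lipschitz by Remark 1. So $4\psi_1$ satisfies Definition 2.

**$M\cong D$.** Take $\rho=\eta\min\{\psi^+,\frac12\}$ with $\eta>0$ small. By (3.1), $G$ is an isomorphism of $\{|v|=\rho(x)\}$ onto $H$. It is the identity over $H\setminus D$. It therefore maps the remaining part, which is $\{(x,\eta v):(x,v)\in M\}$, onto $D$.

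**$M\cong D\times S$.** Now take $\rho=\varepsilon_0(1-|x|)^+$. The operator
$$(z,t)\mapsto\big(z,\min\{t,2(t-\tilde\rho(z))\}\big)$$
is an isomorphism of $\{t\ge\tilde\rho\}$ onto $\{t\ge0\}$, and it is the identity outside a bounded set. Conjugate it by $\Phi$. By (3.1), we get an isomorphism from the complement of the open unit ball of the norm $|x|+|v|/\varepsilon_0$ onto the whole space, again equal to the identity outside a bounded set.

Conjugate further by the radial isomorphism that makes this ball round, by a dilation, and by an isometry onto $\hat E$. The result is an isomorphism $\{|v|\ge r_1\}\to\hat E$, with $0<r_1<\frac14$, that is the identity for $|v|\ge\frac14$. Reparametrizing the radius gives an isomorphism
$$m:[0,\tfrac12]\times S\to\overline U(0,\tfrac12),\qquad m(t,a)=ta\quad\text{for }t\ge\tfrac14 .$$
Define a bijection $D\times S\to M$ by
$$(c(b,t),a)\mapsto\big(c(b,|m(t,a)|),\,m(t,a)\big)\quad(0\le t\le\tfrac12),$$
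$$(x,a)\mapsto\big(x,\min\{\psi(x),\tfrac12\}a\big)\quad(\psi(x)\ge\tfrac14).$$
The two formulas agree on their overlap. Each is bi-Lipschitz and moves $x$ by a bounded amount, so Remark 1 shows that the bijection is an isomorphism.

Therefore $D\cong M\cong D\times S\cong M\times S$. □

With one extra variable, any Lipschitz homotopy can be realized by an isomorphism.

**Lemma 7.** *Let $A$ be a nonempty subset of a Hilbert space $V$. Let $h:A\times[0,1]\to V$ be Lipschitz with $h(a,0)=a$, and let $\gamma>0$. There is an isomorphism $\alpha$ of $V\times V$ such that*
$$\alpha(a,0)=(h(a,1),\omega(a)),\qquad|\omega(a)|\le\gamma\qquad(a\in A),$$
*and $\alpha(x,w)=(x,w)$ unless $\operatorname{dist}(x,h(A\times[0,1]))\le\gamma$ and $|w|\le\gamma$.*

*Proof.* Let $\ell\ge1$ be a modulus of $h$. Put $s=\gamma/(1+\ell)$ and take an integer $m\ge2\ell/s$. Extend $h(\cdot,i/m)$ to $h_i:V\to V$ with modulus $\ell$. Extend $(h_{i+1}-h_i)|_A$ to a Lipschitz operator $d_i:V\to\overline U(0,s/2)$, using Kirszbraun's theorem followed by projection onto the ball. Set
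$$\alpha_i(x,\xi)=\Big(x+\Big(1-\frac{|x-h_i(\xi)|+\operatorname{dist}(\xi,A)}s\Big)^+d_i(\xi),\ \xi\Big).$$
The perturbation has modulus $\frac12$ in $x$ and is Lipschitz in $\xi$. By Lemma 1, $\alpha_i$ is an isomorphism. For $a\in A$, the composition $\alpha_{m-1}\cdots\alpha_0$ takes $(a,a)$ to $(h(a,1),a)$.

If $\alpha_i$ moves $(x,\xi)$, then some $a\in A$ has $|\xi-a|<s$ and $|x-h_i(a)|\le\gamma$. Consequently $|\xi-x|\le s+\ell+\gamma$. The lemma follows on passing to the coordinates $x$ and $w=\gamma(\xi-x)/(s+\ell+\gamma)$. □

A bi-Lipschitz embedding $j$, defined on a subset $O$ of a metric space, is *uniformly open* if $A\Subset O$ implies $j(A)\Subset j(O)$. In that case $A\Subset A'\subseteq O$ implies $j(A)\Subset j(A')$. Restrictions of isomorphisms are uniformly open.

**Lemma 8.** *Let $f:M\to N$ be a Lipschitz homotopy equivalence of collared hypersurfaces. There are a Hilbert space $E'$, a bounded open convex symmetric set $Q\subset E'$ containing $0$, and a uniformly open embedding $j_0:M\times2Q\to N\times E'$ with bounded second component, such that*
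$$j_0(M\times Q)\supseteq N\times U(0,4),\qquad j_0(x,0)=(f(x),\omega(x)),\quad|\omega|\le\tfrac14. \tag{3.2}$$

*Proof.* Let $g$ be a Lipschitz homotopy inverse of $f$, and extend both to Lipschitz operators on $H$. We work with points $(x,w_1,w_2,w_3)$ of $H\times H\times H^2\times H^4$. For $0<r\le1$ put
$$T_M(r)=\{|\psi_M(x)|<r,\ |w_i|<r\ (i=1,2,3)\},$$
and define $T_N(r)$ in the same way. By the collar, $\operatorname{dist}(x,M)\le Cr$ on $T_M(r)$.

**Step 1.** For $\eta>0$ the formula
$$J_1(x,w_1,w_2,w_3)=\big(y,\ \eta(x-g(y)),\ w_2,\ w_3\big),\qquad y=f(x)+w_1,$$
defines an isomorphism. Since $gf\simeq I$ on $M$, the vector $x-g(y)$ is bounded on $T_M(1)$. Choose $\eta$ so that $\eta|x-g(y)|<\frac14$ there. Then choose $r<\frac14$ so small that $J_1T_M(2r)\subseteq T_N(\frac12)$.

**Step 2.** For $y\in N$, the first two components of $J_1(g(y),0,0,0)$ are
$$\big(fg(y),\ \eta(g(y)-gfg(y))\big).$$
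This operator is Lipschitz homotopic to $y\mapsto(y,0)$ within $N\times U(0,\frac14)$. Apply Lemma 7 with $w_2$ as the extra variable and with $\gamma$ small, leaving $w_3$ unchanged. We obtain an isomorphism $\alpha$ that preserves $T_N(\frac12)$ and satisfies
$$\alpha(y,0,0,0)=J_1(g(y),0,\omega_2(y),0),\qquad|\omega_2|\le r/2 .$$
Put $J_2=\alpha^{-1}J_1$. Then $J_2^{-1}(N\times\{0\})\Subset T_M(r)$. Hence, for some small $\varrho>0$,
$$T_N(4\varrho)\subseteq J_2T_M(r),\qquad J_2T_M(2r)\subseteq T_N(\tfrac12). \tag{3.3}$$

**Step 3.** On $M$, the operator $x\mapsto(gf(x),0,\omega_2(f(x)))$ is Lipschitz homotopic to $x\mapsto(x,0,0)$ within $M\times\{0\}\times\overline U(0,r/2)$. Apply Lemma 7 with $w_3$ as the extra variable. We obtain an isomorphism $\beta$, equal to the identity outside $T_M(r)$, with
$$\beta(x,0,0,0)=\big(gf(x),0,\omega_2(f(x)),\omega_3(x)\big),\qquad|\omega_3|\le\varrho/4 .$$
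The isomorphism $J=J_2\beta$ still satisfies (3.3). Since $J_2$ is a product with the identity in $w_3$,
$$J(x,0,0,0)=(f(x),0,0,\omega_3(x))\qquad(x\in M).$$

Put $E'=\mathbb R\times H\times H^2\times H^4$. The collars identify $T_M(1)$ and $T_N(1)$ with $M\times Q_1$ and $N\times Q_1$, where $Q_1$ is the product of the four open unit balls. Let $Q=rQ_1$. Let $j_0$ be $J$ in these coordinates, followed by multiplication of the $E'$-component by $1/\varrho$. Then (3.2) holds. The embedding is uniformly open because $J$ is an isomorphism of the whole space, $T_M(2r)\Subset T_M(1)$, and $T_N(\frac12)\Subset T_N(1)$. □

We can now classify hypersurfaces up to a sphere factor.

**Theorem 1.** *Let $f:M\to N$ be a Lipschitz homotopy equivalence of collared hypersurfaces. Then $f\times I$ is Lipschitz homotopic to an isomorphism $M\times S\to N\times S$.*

*Proof.* Take $E'$, $Q$ and $j_0$ from Lemma 8, and identify $E$ with $E'\times\mathbb R$. By stereographic projection, regard $S$ as $E\cup\{\infty\}$ with the metric
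$$\frac{2|v-v'|}{\langle v\rangle\langle v'\rangle}.$$
On bounded subsets of $E$ this metric is equivalent to the norm metric. The formula shows that isomorphisms of $E$ extend to isomorphisms of $S$, and that $v\mapsto v/|v|^2$ is an isometry.

Put $Y=M\times S$ and $Y_0=N\times S$. Let $j=j_0\times I$ on $M\times2Q\times(-5,5)$. By (3.2), we may use $j$ to regard
$$O(r)=N\times U(0,r),\qquad\overline O(r)=N\times\overline U(0,r)\qquad(r<4)$$
as subsets of both $Y$ and $Y_0$. In both spaces, $\overline O(r)\Subset O(r')$ for $r<r'<4$. Put $v_*=(0,2)\in E'\times\mathbb R$.

**Step 1: embedding most of $Y$ in $Y_0$.** By (3.2), there is an open ball $K$ about $0$ with $M\times K\subseteq O(\frac12)$. Let $P=\overline Q\times[1,3]$. There is an isomorphism $\sigma$ of $S$ with
$$\sigma=I\ \text{ on }P,\qquad\sigma(S\setminus K)\subseteq\tfrac32Q\times(0,4). \tag{3.4}$$

To construct it, first move $0$ to $\infty$ along the compact arc $\{(0,u):u\le0\}\cup\{\infty\}$, which misses $P$. This takes finitely many operators of the form
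$$v\mapsto v+(1-|v-p|/s)^+(p'-p),\qquad|p'-p|\le s/2,$$
written in the chart $v$ or the chart $v/|v|^2$ and supported away from $P$. They are isomorphisms by Lemma 1. The image of $S\setminus K$ is now bounded. Compress it radially about $v_*$, using an increasing piecewise linear function of the gauge of $P-v_*$ that is the identity on $[0,1]$. This gives (3.4).

The operator $i=j\circ(I\times\sigma)$ is a uniformly open embedding of a uniform neighbourhood of $Y\setminus O(\frac12)$ into $Y_0$. As a subset of $Y$, the set $N\times U(v_*,\frac12)$ lies in $M\times P$. Therefore
$$i=I\quad\text{on }N\times U(v_*,\tfrac12). \tag{3.5}$$

**Step 2: two replacements that cancel.** Consider the following subsets of $S$:
$$A=\{|v|\ge3\}\cup\{\infty\},\quad A^+=\{|v|>\tfrac52\}\cup\{\infty\},\quad B=\overline U(0,\tfrac34),\quad B^+=U(0,1).$$
Define two pieces, with the metrics inherited from $Y$ and $Y_0$:
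$$Y_A=Y\setminus\overline O(\tfrac52),\qquad Y_B=Y_0\setminus i\big(Y\setminus O(1)\big).$$
An *$A$-replacement* removes $N\times A$ from $Y_0$ and attaches $Y_A$ along the annulus $N\times(A^+\setminus A)$. A *$B$-replacement* removes $N\times B$ and attaches $Y_B$ along the annulus $N\times(B^+\setminus B)$, by means of $i$. We call the part of $Y_0$ that remains the *base*.

In a space glued in this way, define distance as the infimum of $\sum\min\{1,d_\nu\}$ over finite chains. Each link $d_\nu$ is measured in the base or in an attached piece containing both its ends. The attaching maps are bi-Lipschitz. By uniform openness, the radial coordinate $|v|$ of each annulus, extended by its two limiting values, is Lipschitz on both adjoining pieces. A short chain therefore cannot cross an annulus. It follows that every sufficiently small set lies in one piece, on which the two metrics are locally equivalent. We call a bijection a *local isomorphism* if it and its inverse are locally Lipschitz in the sense of Remark 1.

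The $A$-replacement alone turns $Y_0$ into $Y$, up to local isomorphism. Let $Y_{AB}$ be the result of both replacements. It is the union of $Y\setminus\overline O(\frac34)$ and $Y_B$. Define
$$\kappa:Y_{AB}\to Y_0$$
to be $i$ on the first set and the inclusion on the second. The two images cover $Y_0$ and meet exactly in the image of the attaching annulus, so $\kappa$ is a bijection. Moreover,
$$Y_0\setminus Y_B=i(Y\setminus O(1))\Subset i\big(Y\setminus\overline O(\tfrac34)\big).$$
Thus every sufficiently small subset of $Y_0$ lies in one of the two images, and $\kappa$ is a local isomorphism. By (3.5), it is the identity on $N\times U(v_*,\frac12)$.

**Step 3: an infinite chain of copies of equal size.** Let $\Omega=S\setminus U(v_*,\frac14)$. Inversion about $v_*$ makes $\Omega$ bounded. It turns the sphere $|v|=2$ into a hyperplane, which separates the images of $A^+$ and $B^+$ with a positive gap. Following it by an affine isomorphism, we obtain an isomorphism $\tau$ of $S$ such that, in a splitting $E=\mathbb R\times E''$ with coordinates $(t,w)$,
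$$\tau(v_*)=\infty,\quad\tau(\Omega)\subseteq\{|t|\le C,\ |w|<\tfrac14\},\quad\tau(A^+)\subseteq\{t\le0\},\quad\tau(B^+)\subseteq\{t\ge1\}.$$

Let $u_0,u_1,\dots$ be orthonormal in $E''$. For $k\ge0$, let $k'$ and $k''$ be the odd and the even member of $\{k,k+1\}$. Let $\iota_k$ be $\tau$ followed by the shear
$$(t,w)\mapsto\big(t,\ w+(1-\chi(t))u_{k'}+\chi(t)u_{k''}\big).$$
The $\iota_k$ are isomorphisms of $S$ with common moduli, and $\iota_k(v_*)=\infty$. They also have these properties:

* $\iota_k=\iota_{k-1}$ on $A^+$ if $k$ is odd, and on $B^+$ if $k\ge2$ is even.
* The sets $\iota_k(\Omega)$ lie in one bounded subset of $E$.
* If $|k-l|\ge2$, then $\iota_k(\Omega)$ and $\iota_l(\Omega)$ are at norm distance at least $\frac12$. Indeed, the segments $[u_k,u_{k+1}]$ and $[u_l,u_{l+1}]$ are at distance at least $1$.

Form a space $Y_\infty$ from $Y_0$ as follows. For every odd $k\ge1$ make an $A$-replacement, and for every even $k\ge2$ make a $B$-replacement, in each case transported by $I\times\iota_k$. The gluing constants are uniform in $k$. By the three properties, $\iota_k(\Omega)$ contains replacements number $k$ and $k+1$ and is uniformly separated from all the others. Hence, for $k\ge1$, the part of $Y_\infty$ over $\iota_k(\Omega)$ is a copy of the part of $Y_{AB}$ over $\Omega$.

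**Step 4: cancellation in two ways.** On each of these parts we can apply the transported operator $\kappa$. It is the identity on a uniform neighbourhood of the edge. Parts with indices of the same parity are uniformly separated, so the corresponding operators, extended by the identity, combine into a local isomorphism.

Using all odd $k$ cancels the pairs $(1,2),(3,4),\dots$ and maps $Y_\infty$ onto $Y_0$. Using all even $k\ge2$ cancels the pairs $(2,3),(4,5),\dots$ and leaves only replacement number $1$. The resulting space is identified with $Y$ by $I\times\iota_1^{-1}$ on its base and by the inclusion on $Y_A$. Composing these maps gives a local isomorphism
$$F:Y\to Y_0 .$$

**Step 5: global bounds and the homotopy class.** Label each point of a base or of a copy of $Y_B$ by its $N$-component. Label a point $(x,v)$ of $Y$ or of a copy of $Y_A$ by $f(x)$. By (3.2), the $N$-components of $j(x,v)$ and $i(x,v)$ are at bounded distance from $f(x)$. Thus labels agree on overlaps up to a bounded error, and $\kappa$ changes them by a bounded amount.

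It follows that $F$ is at bounded distance from $f\times I$. If $g$ is a Lipschitz homotopy inverse of $f$, then $F^{-1}$ is at bounded distance from $g\times I$. By Remark 1, $F$ is an isomorphism.

The point $\infty=\iota_1(v_*)$ lies outside every $\iota_k(\Omega)$. Hence
$$F(j^{-1}(y,v_*))=(y,\infty)\qquad(y\in N).$$
By (3.2), the formula $j^{-1}(f(x),s\omega(x),2)$, $0\le s\le1$, is a Lipschitz homotopy from $j^{-1}(f(x),v_*)$ to $(x,v_*)$. Therefore $F(\cdot,v_*)\simeq(f,\infty)$. Since $S$ is Lipschitz contractible, $F\simeq f\times I$. □

Lemma 6 and Theorem 1 give the main result.

**Theorem 2.** *Let $D_1$ and $D_2$ be collared domains in a real, separable, infinite-dimensional Hilbert space, and let $f:D_1\to D_2$ be Lipschitz. The following are equivalent:*

(a) *$f$ is a Lipschitz homotopy equivalence;*

(b) *$f$ is Lipschitz homotopic to a Lipschitz operator $F$ with $F(D_1)=D_2$ and $\delta(F,D_1)>0$.*

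*When* (a) *holds, the moduli of $F$, of $F^{-1}$ and of the homotopy in* (b) *are bounded in terms of the moduli of the data. The data are the operators $\psi,c,c^{-1}$ of the two collars, the operator $f$, a homotopy inverse $g$, and the homotopies $gf\simeq I$ and $fg\simeq I$.*

*Proof.* If (b) holds, then $F^{-1}$ is a Lipschitz homotopy inverse of $f$.

Assume (a). Lemma 6 gives isomorphisms $\Theta_k:D_k\to M_k\times S$, $k=1,2$, where each $M_k$ is a collared hypersurface. Since $S$ is Lipschitz contractible, the projections $M_k\times S\to M_k$ are Lipschitz homotopy equivalences. Hence
$$\Theta_2f\Theta_1^{-1}\simeq f'\times I$$
for a Lipschitz homotopy equivalence $f':M_1\to M_2$. Theorem 1 gives an isomorphism $F'\simeq f'\times I$, and $F=\Theta_2^{-1}F'\Theta_1$ satisfies (b).

The constants in Lemma 5 are absolute. Every radius, scale factor and number of steps in Lemmas 6–8 and Theorem 1 was chosen in terms of the listed moduli and earlier such choices. This proves the last assertion. □

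**Remark 2.** Some condition like the collar is needed. A ball with a radial segment attached is Lipschitz homotopy equivalent to the ball, but it has cut points and so is not homeomorphic to it. Theorem 2 also requires the homotopies to be Lipschitz. We make no claim about merely continuous homotopy equivalences, or about other Banach spaces.

## 4. Applications and examples

We return to the two questions of Section 1.

**Corollary 1.** *Let $D$ and $R$ be collared domains in $H$. There is a Lipschitz operator $F$ on $D$ with $\delta(F,D)>0$, for which* (1.1) *is solvable exactly when $y\in R$, if and only if $D$ and $R$ are Lipschitz homotopy equivalent. When $D$ is a closed ball, the condition is that $R$ be Lipschitz contractible.*

This is immediate from Theorem 2. The next result says that an equation which is well posed up to a tolerance has an exactly well posed model, accurate to a multiple of that tolerance. Continuity of $F$ is not assumed.

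**Corollary 2.** *For every $\ell\ge1$ there is a constant $C$ with the following property. Let $\varepsilon>0$, and let $F:H\to H$ satisfy*
$$\ell^{-1}|u-v|-\varepsilon\le|F(u)-F(v)|\le\ell|u-v|+\varepsilon,\qquad\operatorname{dist}(y,F(H))\le\varepsilon$$
*for all $u,v,y\in H$. Then there is a bijection $A:H\to H$ with Lipschitz modulus at most $C$ such that*
$$\delta(A,H)\ge C^{-1},\qquad\sup_{x\in H}|A(x)-F(x)|\le C\varepsilon .$$

*Proof.* By scaling we may take $\varepsilon=1$. On a maximal $2\ell$-separated subset of $H$, the operator $F$ and its inverse both have modulus $2\ell$. Extend them by Kirszbraun's theorem to $f,g:H\to H$.

Every point of $H$ is within a distance depending only on $\ell$ of the subset, and likewise of its image. Hence $f-F$, $gf-I$ and $fg-I$ are bounded in terms of $\ell$. The straight-line homotopies from $gf$ and $fg$ to $I$ are therefore Lipschitz. Apply Theorem 2 with $D_1=D_2=H$. □

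**Example 1.** Let $\phi:H\to\mathbb R$ have a Lipschitz gradient, and suppose that $a\le|\nabla\phi|\le b$ on $\{|\phi|<a\}$ for some $a,b>0$. Then $\{\phi\ge0\}$, if nonempty, is a collared domain. One takes for $\psi$ the truncation of $\phi/a$ to $[-1,1]$, and for $c$ the flow of $a\nabla\phi/|\nabla\phi|^2$.

Images of collared domains under isomorphisms of $H$ are again collared. The class therefore includes all bounded closed convex sets with nonempty interior and all epigraphs of Lipschitz functions on a closed hyperplane.

**Example 2.** Let $P_1$ and $P_2$ be compact smooth submanifolds without boundary of finite-dimensional subspaces of $H$, of any dimensions. For small $r>0$, the tube
$$D_k=\{x\in H:\operatorname{dist}(x,P_k)\le r\}$$
is a collared domain, and it has $P_k$ as a Lipschitz deformation retract. Continuous maps and homotopies between the $P_k$ can be smoothed. Hence $D_1\cong D_2$ if and only if $P_1$ and $P_2$ are homotopy equivalent in the ordinary sense. For instance, the tubes about the lens spaces $L(7,1)$ and $L(7,2)$ are bi-Lipschitz homeomorphic, although these two manifolds are not homeomorphic.

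**Example 3.** Let $y_1,y_2,\dots\in H$ be at mutual distance at least $4$, and put $R=H\setminus\bigcup_kU(y_k,1)$. This is a collared domain. Applying $\varpi$ in each ball gives a Lipschitz retraction $H\to R$ at bounded distance from $I$, and this retraction is a Lipschitz homotopy equivalence.

Theorem 2 gives $F=I+G$, with $G$ bounded and Lipschitz, such that $\delta(F,H)>0$ and $F(H)=R$. Rescaling makes $\sup|G|$ arbitrarily small without changing the Lipschitz modulus or $\delta$. So in the Banach lemma behind [2] and [18], the small Lipschitz modulus of the perturbation cannot be replaced by uniform smallness together with $\delta(I+G,H)>0$.

## References

[1] R. D. Anderson and R. Schori, *Factors of infinite-dimensional manifolds*, Trans. Amer. Math. Soc., **142** (1969), 315–330.

[2] I. K. Argyros, *On the Secant method for solving nonsmooth equations and nondiscrete induction*, Nonlinear Funct. Anal. Appl., **13**, 1 (2008), 147–158.

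[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Amer. Math. Soc., Providence, RI, 2000.

[4] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc., **88** (1983), 439–445.

[5] *Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces*, preprint, arXiv:2612.36990 (2026).

[6] D. Burghelea and N. H. Kuiper, *Hilbert manifolds*, Ann. of Math., **90** (1969), 379–417.

[7] K. C. Chang and S. J. Li, *A remark on expanding maps*, Proc. Amer. Math. Soc., **85** (1982), 583–586.

[8] J. Eells and K. D. Elworthy, *Open embeddings of certain Banach manifolds*, Ann. of Math., **91** (1970), 465–485.

[9] D. W. Henderson, *Infinite-dimensional manifolds are open subsets of Hilbert space*, Topology, **9** (1970), 25–33.

[10] D. Ives, *A note on Lipschitz isomorphisms in Hilbert spaces*, Comment. Math. Univ. Carolin., **51**, 3 (2010), 427–430.

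[11] D. Ives and D. Preiss, *Solution to a problem of Nirenberg concerning expansive maps*, Proc. Amer. Math. Soc., **149** (2021).

[12] V. L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., **78** (1955), 30–45.

[13] B. Mazur, *On embeddings of spheres*, Bull. Amer. Math. Soc., **65** (1959), 59–65.

[14] B. Mazur, *Stable equivalence of differentiable manifolds*, Bull. Amer. Math. Soc., **67** (1961), 377–384.

[15] J.-M. Morel and H. Steinlein, *On a problem of Nirenberg concerning expanding maps*, J. Funct. Anal., **59** (1984), 145–150.

[16] L. Nirenberg, *Topics in Nonlinear Functional Analysis*, Courant Institute, New York, 1974.

[17] S. M. Robinson, *An implicit function theorem for a class of nonsmooth functions*, Math. Oper. Res., **16**, 2 (1991), 292–309.

[18] S. M. Robinson, *Newton's method for a class of nonsmooth functions*, Set-Valued Analysis, **2** (1994), 291–305.
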